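# The rank threshold for covering semi-monotone functions in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a minimum number of edges to a graph so as to cover a symmetric semi-monotone function, given by a list of areas, takes polynomial time if the function avoids the value 1. We determine how far this extends when the edges are added to a hypergraph of rank at most $\rho$. It extends to rank 3 and, unless P = NP, not to rank 4. More precisely, the additive error $\lfloor\rho/2\rfloor-1$ can be achieved in polynomial time, and for every fixed $\rho\ge4$ any smaller error is NP-hard, even with one hyperedge and values in $\{0,2\}$. If the function avoids both 1 and 2, the problem is fixed-parameter tractable in $\rho$, but NP-hard for unbounded rank.

*Keywords:* Edge-connectivity augmentation; Hypergraphs; Splitting off

## 1. Introduction

Parallel hyperedges are allowed throughout, and an *edge* is a hyperedge of size two. A set $X$ *cuts* a hyperedge if the hyperedge meets both $X$ and its complement. For a hypergraph $L$, let $\delta_L(X)$ be the set of hyperedges cut by $X$, and $d_L(X)=|\delta_L(X)|$.

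Some augmentation theorems survive when the starting graph is replaced by a hypergraph, and some do not. Global edge-connectivity augmentation by edges stays polynomial, by a theorem of Bang-Jensen and Jackson [1], see also [2]. Local edge-connectivity augmentation becomes NP-complete [5].

We study this question for the functions of Grappe and Szigeti [7]. A function $R:2^V\to\mathbb Z_+$ with $R(\emptyset)=R(V)=0$ is *semi-monotone* if each $\emptyset\ne X\ne V$ satisfies $R(Z)\ge R(X)$ either for all nonempty $Z\subseteq X$ or for all nonempty $Z\subseteq V-X$. Let $R$ be symmetric and semi-monotone. Let $H$ be a hypergraph on $V$ of rank at most $\rho$, that is, with hyperedges of size at most $\rho$, where $\rho\ge2$. A set $M$ of new edges is a *covering* if

$$d_{H+M}(X)\ge R(X)\quad\text{for all }X\subseteq V.\tag{1}$$

The minimum size of a covering is denoted by $Opt$. In algorithmic statements, $R$ is given by a list of nonempty *areas* $W\subseteq V$ with requirements. For $\emptyset\neq X\neq V$, the value $R(X)$ is then the largest requirement of an area contained in $X$ or in $V-X$, and 0 if there is none. Every symmetric semi-monotone function has this form [7, Claim 3].

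If $R$ may take the value 1, the problem is NP-hard already for graphs [7,12]. We therefore always assume that

$$R(X)\ne1\quad\text{for all }X\subseteq V.\tag{2}$$

Under (2), Ishii and Hagiwara [10] solved the problem for graphs in polynomial time, and [7] gives a short proof of the minimax theorem. For hypergraphs, the closest work is that of Bernáth and Király [4], who minimize the total size of new hyperedges (see also [3]). For $\rho\ge3$ their greedy method adds edges and one hyperedge of size at most $\rho+1$. Replacing this hyperedge by a tree solves our problem with additive error $\lceil\rho/2\rceil-1$. Our lower bound shows that this is optimal for even $\rho\geq 4$.

**Theorem 1.**

(1.1) *For every fixed $\rho\ge4$ it is NP-hard, given an instance and an integer $N$, to distinguish $Opt\le N$ from $Opt\ge N+\lfloor\rho/2\rfloor-1$. This holds even if $H$ has a single hyperedge and $R$ is valued in $\{0,2\}$.*

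(1.2) *If the rank is unbounded, then for every fixed $k\ge2$ the problem is NP-hard for functions valued in $\{0,k\}$.*

We prove that (1.1) is sharp in two ways. First, the error $\lfloor\rho/2\rfloor-1$ is achievable for odd $\rho$ too (Theorem 14). In particular, rank 3 is solved exactly. Second, the value 2 is indispensable: without it, the problem is polynomial for every fixed rank (Theorem 15). This gives the following classification.

| Smallest positive value allowed | Rank at most 3 | Fixed rank $\rho\ge4$ | Unbounded rank |
|---|---|---|---|
| 1 | NP-hard [7,12] | NP-hard [7,12] | NP-hard [7,12] |
| 2 | polynomial | NP-hard | NP-hard |
| any fixed $k\ge3$ | polynomial | polynomial | NP-hard |

The algorithms use Frank's splitting off method [6], in the following notation. Let $Q$ be the maximum of $\sum_{X\in\mathcal X}(R(X)-d_H(X))$ over the subpartitions $\mathcal X$ of $V$. Clearly $Opt\ge\lceil Q/2\rceil$. A *stub* is a half-edge placed at a vertex. A set $S$ of stubs, of which $s(X)$ lie in $X$, is an *extension* if
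$$g(X):=d_H(X)+s(X)\ge R(X)\quad\text{for all }X\subseteq V.$$
We fix an inclusionwise minimal extension $S$.

Pair some stubs into a set $F$ of edges, and let $T$ be the set of remaining, *free*, stubs. We write $t=|T|$, $\delta=\delta_{H+F}$, $d=d_{H+F}$ and $q=R-d$. If $i_F(X)$ edges of $F$ lie inside $X$, the *slack* of $X$ is

$$\sigma(X):=|T\cap X|-q(X)=g(X)-R(X)-2i_F(X).\tag{3}$$

We call $(F,T)$ a *state* if $\sigma\ge0$. The *initial* state is $(\emptyset,S)$. By the minimality of $S$, no state has a loop. A set is *tight* if its slack is 0, and *dangerous* if its slack is at most 1.

To *split off* two free stubs is to pair them. The pair is *admissible* if this gives a state, that is, if no dangerous set contains both stubs. A state is *stuck* if it has no admissible pair, and *complete* if $t=0$.

Section 2 proves Theorem 1. After the preliminaries, Section 4 describes the stuck states and Section 5 improves them by exchanging edges. Section 6 deals with the existence of complete states, and Section 7 derives the algorithms.

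## 2. Semi-monotone functions

By [7, Lemma 4], $R$ is *skew-supermodular*: for all $X,Y$, the sum $R(X)+R(Y)$ is at most $R(X\cap Y)+R(X\cup Y)$ or at most $R(X-Y)+R(Y-X)$.

As in [9], it is convenient to work with a monotone function. For $X\ne\emptyset$, put $r(X)=\min\{R(Z):\emptyset\ne Z\subseteq X\}$. Every value of $r$ is a value of $R$, we have $r(V)=0$, and

$$r(X)\ge r(Y)\ \text{ if }\emptyset\ne X\subseteq Y,\qquad R(X)=\max\{r(X),r(V-X)\}\ \text{ if }\emptyset\ne X\ne V.\tag{4}$$

A *transversal* of a family is a set meeting all its members. Deciding whether a family of nonempty sets has two disjoint transversals is the NP-complete Set Splitting problem [11]. We need a gap version of it. Stronger versions are known [8], but this one has a short proof.

**Lemma 2.** *Fix $p\ge2$. For a family $\mathcal W$ of nonempty subsets of a set $B$, it is NP-hard to distinguish the case where $B$ can be partitioned into $p$ transversals from the case where no two transversals are disjoint.*

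**Proof.** Let $\mathcal S$ be an instance of Set Splitting. For each unordered pair $\{i,j\}\subseteq\{1,\dots,p\}$, take a copy $\mathcal S_{ij}$ on its own ground set, and let $B$ be the union of these ground sets. Put $\mathcal S_i=\bigcup_{j\ne i}\mathcal S_{ij}$. Let $\mathcal W$ consist of the polynomially many sets $W_1\cup\dots\cup W_p$ with $W_i\in\mathcal S_i$. A set is a transversal of $\mathcal W$ exactly when it is a transversal of some $\mathcal S_i$.

If $\mathcal S$ has two disjoint transversals, divide the ground set of each $\mathcal S_{ij}$ into two transversals, one for class $i$ and one for class $j$. This partitions $B$ as required. Conversely, any two of the families $\mathcal S_i$, equal or not, contain a common copy of $\mathcal S$. So two disjoint transversals of $\mathcal W$ give two of $\mathcal S$. □

**Proof of Theorem 1.** Observe that $M$ is a covering if and only if each nonempty set that misses an area has degree at least the requirement of that area.

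(1.1) Let $p=\lfloor\rho/2\rfloor$ and take $B,\mathcal W$ from Lemma 2. Add new vertices $x_1,y_1,\dots,x_p,y_p$, which form the only hyperedge $h$ of $H$. The areas are the members of $\mathcal W$, each with requirement 2. Put $N=|B|+p$.

Suppose that $B_1,\dots,B_p$ partition $B$ into transversals. For each $i$, add a path from $x_i$ to $y_i$ whose set of inner vertices is $B_i$. This uses $N$ edges. A nonempty set $X$ that misses an area contains no $B_i$, so it cuts an edge of every path it meets. If it meets only one path, it either contains an end of that path and cuts $h$, or cuts two edges of the path. Thus its degree is at least 2, and $Opt\le N$.

Suppose that no two transversals are disjoint, and let $M$ be a covering. Each component of the graph $(V,M)$ has degree at most 1 in $H+M$, so it is a transversal. Hence this graph is connected, and $|M|\ge|V|-1=N+p-1$.

(1.2) Take an instance of Set Splitting on $V$, give its sets requirement $k$, and let $H$ consist of $k-1$ copies of the hyperedge $V$. Then $M$ is a covering exactly when each component of $(V,M)$ is a transversal. So $Opt\le|V|-2$ if and only if there are two disjoint transversals. □

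## 3. Preliminaries

For every hypergraph $L$ and all $X,Y\subseteq V$,

$$d_L(X)+d_L(Y)\ge d_L(X\cap Y)+d_L(X\cup Y),\tag{5}$$
$$d_L(X)+d_L(Y)\ge d_L(X-Y)+d_L(Y-X).\tag{6}$$

If equality holds in (6), then every hyperedge meeting both $X\cap Y$ and $V-(X\cup Y)$ also meets both $X-Y$ and $Y-X$. The function $g$ satisfies (6) with the extra term $2s(X\cap Y)$ on the right.

In every state, $q$ is symmetric and skew-supermodular. Therefore

$$\sigma(X)+\sigma(Y)\ge\min\{\sigma(X\cap Y)+\sigma(X\cup Y),\ \sigma(X-Y)+\sigma(Y-X)+2|T\cap X\cap Y|\}.\tag{7}$$

The next claim collects known tools. Part (3.1) is due to Frank [6], part (3.4) to Bernáth and Király [4], and the other two are standard uncrossing arguments.

**Claim 3.**

(3.1) $|S|=Q$.

(3.2) *$Opt=Q/2$ if and only if there is a complete state.*

(3.3) *Some minimum covering uses only vertices that carry stubs.*

(3.4) *A stuck state satisfies $q\le1$. It yields a covering with at most $\lceil Q/2\rceil+\max\{0,\lfloor t/2\rfloor-1\}$ edges.*

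**Proof.** (3.1) By minimality, each stub lies in a tight set of the initial state. Choose a family $\mathcal X$ of tight sets covering the stubs, of minimum total size. By (7) it is a subpartition. So $|S|\le Q$, and the reverse inequality is clear.

(3.2) A complete state is a covering with $Q/2$ edges. Conversely, let $M$ be such a covering. Its edge-ends form an extension $S^*$ of size $Q$. Hence each member of $\mathcal X$ contains as many stubs of $S^*$ as of $S$, and no stub lies elsewhere. Transfer the pairing $M$ to $S$ by a bijection that respects $\mathcal X$, and split off the pairs one by one.

Suppose that some pair is the first that is not admissible. Among the dangerous sets containing it, choose $Y$ to divide as few members of $\mathcal X$ as possible. If $Y$ divides $X\in\mathcal X$, then $X$ is still tight, so by (7) one of $Y\cup X$ and $Y-X$ is dangerous and contains the pair. Thus $Y$ divides no member. By (3), it then also blocks the corresponding splitting in $S^*$, a contradiction.

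(3.3) Let $uv$ belong to a minimum covering $M$. Consider the sets $X$ with $u\in X$, $v\notin X$ and $d_{H+M}(X)=R(X)$. There is at least one. For any two of them, the edge $uv$ makes (6) strict, so by skew-supermodularity and (5) their intersection is again such a set. The smallest of them has $d_H(X)<R(X)$, so it contains a stub, say at $u'$. Then $M-uv+u'v$ is a covering. Repeat for each edge-end.

(3.4) Suppose that $\mu=\max q\ge2$. Take a minimal $Y$ with $q(Y)=\mu$ and a minimal $Z\subseteq V-Y$ with $q(Z)=\mu$. Choose free stubs $y\in Y$ and $z\in Z$, and a dangerous set $X$ containing both.

We have $q(Y-X)<\mu$, and both $q(X-Y)$ and $q(X\cap Y)$ are at most $|T\cap X|-1\le q(X)$. Skew-supermodularity forces $q(X\cup Y)=\mu$ and $q(X\cap Y)=|T\cap X|-1$. So $z$ is the only free stub of $X-Y$. Now $q((X\cup Y)\cap Z)\le1<\mu$ and $q(Z-(X\cup Y))<\mu$. This contradicts skew-supermodularity for $X\cup Y$ and $Z$.

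Thus $q\le1$. If $q(X)=1$, then both $X$ and $V-X$ contain free stubs. So $F$ together with a tree on the vertices of $T$ is a covering. The bound follows from $Q=2|F|+t$. □

## 4. Short sets

This section refines the analysis of stuck states in [4]. Call a state *flat* if $t\ge4$, $q\le1$ and the free stubs lie at distinct vertices. We then identify free stubs with their vertices.

In a flat state, every nonempty set satisfies $d(X)\ge r(X)-1$. We call $X$ *short* if equality holds. The *trace* of a short set $X$ is $X\cap T$, which is nonempty.

Let $E$ be a set of $k-1$ hyperedges of $H+F$. A free stub $u$ is *pure* for $E$ if some short set $P_u$ has trace $\{u\}$ and $\delta(P_u)=E$. We call $P_u$ its *petal*. Then $r(P_u)=k$, so $k\ge2$ by (2). Each component of $H+F-E$ inside $P_u$ is short and so contains a free stub. Hence $P_u$ is the component of $u$.

**Claim 4.** *In a flat state, let $X$ and $Y$ be short.*

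(4.1) *If $X$ and $Y$ are incomparable, then $X-Y$ and $Y-X$ are short, $d(X-Y)=d(X)$ and $d(Y-X)=d(Y)$. In particular, equality holds in (6).*

(4.2) *If $X\cap T\subsetneq Y\cap T$, then $X\subset Y$.*

(4.3) *Let $u\in T$ and $I\subseteq T-u$ with $|I|\ge3$. If $\{u,v\}$ is a trace for each $v\in I$, then all stubs of $I+u$ are pure for a common set $E$.*

**Proof.** (4.1) We have $d(X-Y)\ge r(X-Y)-1\ge r(X)-1=d(X)$, and likewise for $Y$. Now apply (6).

(4.2) Otherwise $X-Y$ would be short with empty trace.

(4.3) Let $X_v$ be a minimal short set with trace $\{u,v\}$. For distinct $v,w,z\in I$, two applications of (4.1) show that $X_z-(X_v-X_w)$ is short with trace $\{u,z\}$. By minimality, $X_z\cap X_v\subseteq X_w$. So all pairwise intersections equal one set $P_u$. By (4.1), $P_v:=X_v-P_u$ is short and $d(P_v)=d(X_v)$.

A hyperedge of $\delta(P_u)$ has a vertex outside $P_u$, and this vertex lies in at most one of the sets $P_v$. By equality in (6), the hyperedge meets all the others too. Thus $\delta(P_u)\subseteq\delta(P_v)$ for all $v\in I$. On the other hand, $d(P_v)=r(X_v)-1\le r(P_u)-1\le d(P_u)$. So $P_u$ is short and $\delta(P_u)=\delta(P_v)$. □

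Consider a flat state with $t=4$. A *flower* consists of a free stub $c$, a set $U\subseteq V-c$, an integer $k\ge2$ and three disjoint *petals* $P_u$, where $u\in P_u\subseteq U$ for $u\in T-c$, such that:

- each $P_u$ and each $U-P_u$ is short of degree $k-1$;
- every hyperedge of $\delta(U)$ meets all three petals.

**Lemma 5.** *A stuck state with $t\ge4$ is flat, and one of the following holds.*

(5.1) *At least $\max\{4,t-1\}$ free stubs are pure for a common set $E$.*

(5.2) *$t=4$, there is a flower, and no pair containing $c$ is a trace.*

*In particular, every stuck state has $t\le\max\{4,\rho+1\}$.*

**Proof.** A dangerous set $Y$ containing two free stubs satisfies $2\le|T\cap Y|\le q(Y)+1\le2$ by (3.4). Hence the state is flat. Also $q(Y)=1$, so $Y$ or $V-Y$ is short by (4). Thus, for each pair $\pi\subset T$, one of $\pi$ and $T-\pi$ is a trace.

By (4.1), the pairs that are not traces pairwise intersect. If they form a triangle, apply (4.3) at a stub outside the triangle to get (5.1). Otherwise there is a stub $c$ such that all pairs in $T-c$ are traces. Then (4.3) gives (5.1), unless $t=4$ and no pair containing $c$ is a trace.

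In this last case, write $T-c=\{u,v,w\}$. Let $X_u$ be short with trace $\{v,w\}$, define $X_v,X_w$ similarly, and let $U$ be their union. By (4.1) and (4.2), $X_v-X_u\subseteq X_w$. By symmetry, each vertex of $U$ lies in at least two of the three sets. So the sets $P_u:=U-X_u=X_v-X_u=X_w-X_u$ are disjoint. By (4.1), all six sets are short and have the same degree.

A hyperedge of $\delta(U)$ meets, say, $X_v\cap X_w$. By equality in (6), it meets $P_v$ and $P_w$. Since $P_w\subseteq X_u\cap X_v$, it meets $P_u$ for the same reason. This proves (5.2).

Finally, in case (5.1) a hyperedge of $E$ meets at least $t-1$ disjoint petals, so $t\le\rho+1$. □

For a flower, let $\lambda$ be the degree function of $H+F$ with the additional hyperedge $T-c$.

**Lemma 6.** *In a flower, $\lambda(Z)\ge k$ for all $\emptyset\ne Z\subsetneq U$. If such a set $Z$ contains a petal and $\lambda(Z)=k$, then $\lambda(U-Z)=k$ and every hyperedge of $\delta(U)$ meets $U-Z$.*

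**Proof.** If $Z$ avoids a petal $P_u$, then $\lambda(Z)\ge r(Z)\ge r(U-P_u)=k$.

If $Z$ contains a petal, it cuts all of $\delta(U)$, and hence every hyperedge cut by $U-Z$. So $\lambda(Z)\ge\lambda(U-Z)\ge k$. In case of equality the two sets cut the same hyperedges, which gives the second statement.

In the remaining case $Z$ meets every petal. Choose $u$ with $Z\cup P_u\ne U$. By (5) and the previous cases, $\lambda(Z)\ge\lambda(Z\cap P_u)+\lambda(Z\cup P_u)-k\ge k$. □

We distinguish two kinds of flat states.

- A state of *type I* comes with a set $E$ of $k-1$ hyperedges for which all free stubs but at most one are pure.
- A state of *type II* comes with a flower satisfying $d(U)\le k-2$. We then put $E=\delta(U)$.

In any flower, $\delta(U)\subseteq\delta(P_u)$. So if $d(U)>k-2$, the stubs of $T-c$ are pure for $\delta(U)$. Thus Lemma 5 gives every stuck state with $t\ge4$ one of the two types. In both types, each hyperedge of $E$ meets at least three petals, so $E\cap F=\emptyset$.

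## 5. Swaps and rigid edges

We improve stuck states by undoing a splitting, an idea also used in [7]. For $ab\in F$ and free stubs $u,v$, define two operations:

- a *swap* gives $F'=F-ab+ua+vb$ and $T'=T-u-v$;
- a *shift* gives $F'=F-ab+ua$ and $T'=T-u+b$.

A stuck state is *final* if neither a swap, nor a shift followed by a swap, produces a state.

For a flat state, let $f$ be the degree function of $H+F$ with the additional hyperedge $T$. Then $f\ge r$. Define $f'$ in the same way from $F'$ and $T'$. If $f'\ge r$, then by (4) the pair $(F',T')$ is a state with $q\le1$. Otherwise there is a *violator*, by which we mean a minimal nonempty set $X$ with $f'(X)<r(X)$.

**Claim 7.** *Let $P$ be a petal containing neither $a$ nor $b$. A violator contains $P$ or is disjoint from it.*

**Proof.** For $\emptyset\ne Z\subseteq P$ we have $f'(Z)=f(Z)\ge r(Z)\ge r(P)=f'(P)$. So a violator $X$ is not contained in $P$. If $X$ meets $P$ without containing it, then (6) gives $f'(X-P)\le f'(X)<r(X)\le r(X-P)$, against minimality. □

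For a state of type I or II, put $L=H+F-E$. A nonempty set is *heavy* if $r(X)\ge k$. An edge $e\in F$ is *rigid* if its ends lie in different components of $L-e$, at least one of which is heavy.

**Lemma 8.** *In a state of type I or II, take three petals $P_u,P_v,P_w$. Let $A$ be their union for type I, and $A=U$ for type II. Let $e=ab\in F$ lie outside $A$, and suppose that its swap with $u,v$ is not a state. If $e$ is not rigid, then the state is of type I, all free stubs are pure, and the component of $e$ in $L$ contains no free stub.*

**Proof.** Let $X$ be a violator. If $u,v,w$ were on the same side of $X$, we would have $f'(X)\ge f(X)$. So by Claim 7, $X$ contains one of the three petals and avoids another. Every hyperedge of $\delta(A)$ meets all three, hence $\delta(X\cap A)\subseteq\delta(X)-e$. Therefore
$$r(X)-1\ge f'(X)\ge d(X\cap A)\ge r(X\cap A)-1\ge r(X)-1,$$
and equality holds throughout. In particular, $X$ cuts none of $ua$, $vb$, $T'$, and $X-A$ is a union of components of $L-e$. Moreover $d(X\cap A)\ge k-1$, directly for type I and by Lemma 6 for type II. So $X$ is heavy.

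Since $e$ is not rigid, $X$ does not cut $e$. Thus $a,b,u,v$ lie on one side of $X$, and $T'$ lies on the other. Now $X-A$ is a union of heavy components of $L$. Such a component has degree at least $k-1$. So it can exist only in type I, and there it is short with boundary $E$ and contains a free stub.

If $u\in X$, the component of $e$ would therefore contain a stub of $T\cap X=\{u,v\}$, although it lies outside $A$. Hence $T'\subseteq X$. The component of $e$ avoids $X\cup A$, so it has no free stub. Finally, a free stub without a petal would lie in $X-A$. The state would then be of type I and this stub would be pure, a contradiction. □

**Lemma 9.** *Consider a final state with $t\ge4$, with the type given by Lemma 5.*

(9.1) *In type II, every edge of $F$ outside $U$ is rigid.*

(9.2) *In type I, if some free stub is not pure, then every edge of $F$ is rigid.*

(9.3) *In type I, the state itself or one of its shifts is a state of type I in which every edge of $F$ is rigid.*

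**Proof.** Lemma 8 gives (9.1).

For type I, we first show that an edge $e=ab\in F$ inside a petal $P_w$ is rigid. If there are at least four petals, apply Lemma 8 to three others. Otherwise (5.2) holds, with $T=\{u,v,w,c\}$ and $E=\delta(U)$. Let $X$ be a violator for the swap of $e$ with $u,v$.

Suppose that $X$ contains exactly one of $P_u,P_v$. Then it cuts all of $E$, and $r(X)\le k$. So $X$ is heavy and only $E$ contributes to $f'(X)$. Thus $X$ is a union of components of $L-e$ that separates $a$ from $b$, and $e$ is rigid.

Suppose now that $u,v$ are on the same side of $X$. Replacing $ab$ by $ua,vb$ then does not lower the degree of $X$. Since $f'(X)<r(X)\le f(X)$, the set $X$ is short, separates $\{u,v\}$ from $\{w,c\}$, and has $a$ or $b$ on the side of $u$. So $X$ divides $P_w$ and cuts a hyperedge of $L$.

By (5.2), the trace of $X$ is $\{u,v\}$. By (4.1) and (4.2), $X-(U-P_u)\subseteq U-P_v$, so $P_u\subseteq X\subseteq U$. Hence $X$ also cuts all of $E$, and $d(X)\ge k\ge r(X)$. This contradicts the fact that $X$ is short.

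Lemma 8 applies to the edges outside the petals, and (9.2) follows.

For (9.3), we may assume that some $e=ab\in F$ is not rigid. Then all free stubs are pure, and the component $Z$ of $e$ in $L$ has no free stub. In particular, $Z$ is not heavy. Shift $e$ with any free stub $u$, and suppose that there is a violator $X$.

If all petals are on one side of $X$, then $f'(X)\ge f(X)$. So $X$ contains one petal and avoids another. As above, $X$ is heavy and only $E$ contributes to $f'(X)$. Then $X$ separates $u,a$ from $T'$, which contains $b$. This makes $e$ rigid, a contradiction.

The shift is therefore a flat state, in which the stubs of $T-u$ keep their petals. The edges inside these petals remain rigid. The stub $b$ is not pure, because its new component either contains $Z$ or is one of two non-heavy components of $Z-e$. As the original state is final, Lemma 8 shows that all other edges of $F'$ are rigid too. □

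Call the components of $H-E$ *nodes*. If all edges of $F$ in a component of $L$ are rigid, they form a tree on its nodes. At most one node of this tree is not heavy, since an edge separating two non-heavy nodes is not rigid.

**Lemma 10.** *If $R$ avoids 1 and 2 and there is a final state of type I, then $Q<4\rho$.*

**Proof.** Take the state given by (9.3). A heavy node $N$ satisfies $d_H(N)+s(N)\ge k$ and $d_H(N)\le k-1$, so $s(N)\ge1$. Since $k\ge3$, it follows that
$$d_H(N)\ge\tfrac{k-1}{2}\,(3-s(N)).$$
The degrees of the nodes sum to at most $\rho(k-1)$. Hence the sum of $3-s(N)$ over the heavy nodes is at most $2\rho$.

A tree with $j$ edges contains at most $2j+1$ stubs. If all its nodes are heavy, as in a petal, it contributes at least $j+2$ to this sum. Otherwise its $j$ heavy nodes contain at most $2j$ stubs, and it contributes at least $j$. Thus $|F|+2(t-1)\le2\rho$, and $Q=2|F|+t<4\rho$. □

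**Lemma 11.** *In a state of type I or II, let $U$ be a union of components of $L$ that contains all petals and all free stubs except one, $c$. Suppose that $d(U)\le k-2$ and that the edges of $F$ outside $U$ are rigid. Then these edges form a path $e_1,\dots,e_l$, where $l\ge0$, through nodes $N_0,\dots,N_l$ with $s(N_0)=1$ and $c\in N_l$. For $i\ge1$, the node $N_i$ is heavy, $s(N_i)=2$, and $\delta_H(N_i)=\delta(U)$ has exactly $k-2$ members.*

**Proof.** A node $N$ outside $U$ has $\delta_H(N)\subseteq\delta(U)$. If it is heavy, then $s(N)\ge k-d_H(N)\ge2$. So a heavy leaf of a tree outside $U$ contains $c$. Hence a tree outside $U$ with at least one edge is a path from its non-heavy node to the node of $c$. Its heavy nodes have two stubs each, which forces equality above. If there is no such tree, let $N_0$ be the node of $c$. □

We call this path the *tail*. By (9.1), every final state of type II has one.

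## 6. Complete splitting off

The first theorem shows that one well-chosen splitting avoids the worst stuck states. Its treatment of components with two stubs adapts the proof of [7, Lemma 14].

**Theorem 12.** *Let $\rho\ge3$. Suppose that there are a complete state and a final state with $t=\rho+1$. Then some admissible pair of the initial state is split off in no final state with $t=\rho+1$.*

**Proof.** *Step 1.* Take any final state with $t=\rho+1$. We find a set $U$ as in Lemma 11 such that $d(U)=0$ and every component $K$ of $H$ inside $U$ has at least two stubs.

If $\rho=3$, then (5.1) is impossible. So there is a flower, and $d(U)=0$ because a hyperedge of $\delta(U)$ would have at least four vertices. The state is of type II and (9.1) applies. If $K=U$, then $s(K)\ge3$. Otherwise $s(K)=g(K)\ge\lambda(K)\ge2$ by Lemma 6.

If $\rho\ge4$, then (5.1) holds with exactly $\rho$ pure stubs, and (9.2) applies. Let $U$ be the union of the petals. It contains every hyperedge of $E$, so $d(U)=0$. If $K$ lies in a petal, then $s(K)\ge r(K)\ge2$. Otherwise $K$ meets at least two petals. Each of these intersections is heavy and has degree at most $k-1$ in $H$, so it contains a stub.

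The nodes outside $U$ are components of $H$. By Lemma 11, $N_0$ is the only component of $H$ with exactly one stub. This stub $c_0$ therefore does not depend on the chosen state. In every final state with $t=\rho+1$, it is either free or paired into a component of $H$ with exactly two stubs.

*Step 2.* In a complete state, follow the edge at $c_0$. Whenever it enters a component of $H$ with exactly two stubs, continue along the edge at the other stub. After passing through distinct such components $B_1,\dots,B_j$, where $j\ge0$, we reach a stub $x$ whose component has at least three stubs. By Step 1, it suffices to show that the pair $c_0,x$ is admissible in the initial state.

Suppose that a set $Y$ contains both and $g(Y)\le R(Y)+1$. Then $R(Y)\ge2$ by (2). If $r(Y)=R(Y)$, then
$$g(Y)=g(Y\cap N_0)+g(Y-N_0)\ge2R(Y)\ge R(Y)+2,$$
which is false. So $X=V-Y$ satisfies $r(X)=R(Y)$. Put $B=B_1\cup\dots\cup B_j$.

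If $X\not\subseteq B$, then $R(Y\cup B)\ge r(X-B)\ge R(Y)$ and $g(Y\cup B)\le g(Y)+2j$. But $Y\cup B$ contains $j+1$ edges of the complete state, so its slack there is negative by (3).

If $X\subseteq B$, choose $B_i$ meeting $X$. Then $R(Y)\le g(X\cap B_i)\le d_H(Y)+2$. But $Y$ contains the components of $c_0$ and $x$, so $g(Y)\ge d_H(Y)+4\ge R(Y)+2$. Both cases are impossible. □

Without the value 2, the only obstacle in a large instance is a stub that has no partner.

**Theorem 13.** *Suppose that $R$ avoids 1 and 2, and that $Q$ is even and at least $6\rho$. There is a complete state if and only if every stub belongs to an admissible pair of the initial state.*

**Proof.** Necessity follows from (3). Suppose that there is no complete state.

A state with $t=2$ could be completed, because a set $Y$ containing both free stubs has $q(Y)=q(V-Y)\le0$. So every state with $t=4$ is final. By Lemma 10, all final states are of type II. Choose one, $(F,T)$, together with a flower, so that the length $l$ of the tail is maximum.

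If $l\ge1$, then $|E|=k-2\ge1$, and each hyperedge of $E$ meets $N_1,\dots,N_l$ and the three petals. So $l+1\le\rho$ in all cases. Let $\Sigma$ be the state in which only the tail edges $e_1,\dots,e_l$ are split off.

*Step 1. The stub $c$ belongs to no admissible pair of $\Sigma$.*

Otherwise split off such a pair, and call the new edge $e_{l+1}$. The remaining stubs form a minimal extension of $H+e_1+\dots+e_{l+1}$, and there are at least $4\rho$ of them. By Lemma 10, a final state of this instance has at most four free stubs. So the original instance has a state $(F',T')$ with four free stubs and $e_1,\dots,e_{l+1}\in F'$. This state is final and of type II. We show by induction that its tail begins with $e_1,\dots,e_{l+1}$, which contradicts the choice of $l$.

Suppose that both tails begin with $e_1,\dots,e_i$, where $0\le i\le l$. Add these edges to $H$ and delete their stubs. For the rest of this step, $s$ and $g$ refer to the resulting instance. The set
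$$D=V-(U\cup N_{i+1}\cup\dots\cup N_l)$$
contains exactly one stub, and $g(D)\le k-1$.

Every nonempty $Z\subseteq V-D$ with $s(Z)\le1$ has $g(Z)\ge k$. Indeed, let $Z$ be a minimal counterexample. Since $s(U)\ge3$ and $g\ge\lambda$, Lemma 6 gives $Z\not\subseteq U$. So $Z$ meets some $N_j$ with $j>i$. This node is heavy and has two stubs, so it is incomparable with $Z$. As $g(N_j)=k\le g(N_j-Z)$, inequality (6) gives $g(Z-N_j)\le g(Z)$, against minimality.

The second state gives a set $D'$ with the same properties for its own parameter $k'$. If $D$ and $D'$ were incomparable, then
$$g(D-D')+g(D'-D)\ge k'+k>g(D)+g(D'),$$
contrary to (6). So they contain the same stub. This stub is an end of $e_{i+1}\in F'$, so the second tail continues with $e_{i+1}$.

If $l=0$, then $\Sigma$ is the initial state and the theorem is proved. Assume that $l\ge1$. Let $\mathcal Z$ be the family of heavy sets $Z\subseteq U$ that satisfy $g(Z)=k$ and meet every hyperedge of $E$.

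*Step 2. Every stub $a$ in $U$ lies in a member of $\mathcal Z$.*

By Step 1, some set $Y$ containing $c$ and $a$ is dangerous in $\Sigma$. By (3), no edge of $F$ lies inside $Y\cap U$, and $Y$ is dangerous in $(F,T)$. From now on we work in $(F,T)$. Since $q\le1$, we have $|T\cap Y|\le2$. In particular, $Y$ divides $U$. By (4), one of the sets $X\in\{Y,V-Y\}$ satisfies
$$r(X)=R(Y)\ge d(Y)+|T\cap Y|-1=\lambda(X).$$
If $X\not\subseteq U$, then (6) and Lemma 6 give
$$\lambda(X)\ge\lambda(X-U)+\lambda(U-X)-\lambda(U)\ge(r(X)-1)+k-(k-2)>r(X).$$
Hence $X\subseteq U$ and $X=V-Y$. So $X$ contains two free stubs $u,v$.

Suppose that $X$ contains neither $P_u$ nor $P_v$. The set $P_u-X$ is heavy and has no free stub, so $d(P_u-X)\ge k$. By (6),
$$r(X)-1\le d(X-P_u)\le d(X)-1\le\lambda(X)-1\le r(X)-1.$$
Thus $d(X)=\lambda(X)$, so $X$ contains the third stub of $T-c$ as well. Removing $P_v$ in the same way leaves a nonempty subset of $X$ of degree at most $r(X)-2$, which is impossible.

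So $X$ contains a petal, and $\lambda(X)\le r(X)\le k$. The set $Z=U-X=Y\cap U$ avoids this petal and is therefore heavy. By Lemma 6, $\lambda(Z)=k$ and $Z$ meets every hyperedge of $E$. It contains no edge of $F$ and at most one free stub, so $g(Z)=\lambda(Z)$. Hence $a\in Z\in\mathcal Z$.

*Step 3. Counting the stubs.*

Let $Z,Z'\in\mathcal Z$ be incomparable. Both differences are heavy, so (6) holds with equality for $g$. Hence $Z\cap Z'$ has no stub, and equality holds for $d_H$ too. Each hyperedge of $E$ has a vertex outside $U$, so it meets both differences. Thus both differences belong to $\mathcal Z$.

It follows that a subfamily of $\mathcal Z$ of minimum total size covering the stubs in $U$ consists of disjoint sets. Each of them has $s(Z)=k-d_H(Z)\le k-|E|=2$. These sets and $N_1,\dots,N_l$ all meet a fixed hyperedge of $E$, so there are at most $\rho$ of them. Together they contain all stubs but one. Hence $Q\le2\rho+1$, a contradiction. □

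## 7. Augmentation

To test whether $(F,T)$ is a state, join the free stubs to a new vertex and compute a minimum cut between each area and each vertex of $V$ outside it. So a minimal extension can be found in polynomial time by binary search at each vertex.

Splitting off never increases a slack. We can therefore reach a stuck state by treating each pair of vertices once, splitting off as many copies as possible. Then $t\le\max\{4,\rho+1\}$, and each swap lowers $t$ by two. Hence from any state we can reach a final state in polynomial time. We call this procedure a *run*.

**Theorem 14.** *If $R$ avoids 1 and $H$ has rank at most $\rho$, then a covering with at most $Opt+\lfloor\rho/2\rfloor-1$ edges can be found in polynomial time. In particular, the problem is polynomial for rank at most 3. For every fixed $\rho\ge4$, no smaller additive error is possible in polynomial time unless P = NP.*

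**Proof.** The bound is the same for $\rho=2$ and $\rho=3$, so assume that $\rho\ge3$. Perform a run from the initial state and from each state with one edge, identifying stubs at the same vertex. Return the best covering given by (3.4).

Every run ends with $t\le\rho+1$. If $\rho$ is even, or if some run ends with $t\le\rho$, the covering has at most $\lceil Q/2\rceil+\lfloor\rho/2\rfloor-1$ edges, as required.

Otherwise $\rho$ is odd, $Q$ is even, and every run ends with $t=\rho+1$. No run has then made a swap, so each has kept its starting edge. By Theorem 12 there is no complete state, and (3.2) gives $Opt\ge Q/2+1$. Our covering has at most $Q/2+\lfloor\rho/2\rfloor$ edges, so the bound holds again.

The last statement follows from (1.1). □

**Theorem 15.** *Suppose that $R$ avoids 1 and 2 and that $H$ has rank at most $\rho$.*

(15.1) *Let $Q\ge6\rho$. If $Q$ is even and some stub belongs to no admissible pair of the initial state, then $Opt=Q/2+1$. Otherwise $Opt=\lceil Q/2\rceil$.*

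(15.2) *For every $Q$, a minimum covering can be found in time $2^{O(\rho\log\rho)}$ times a polynomial in the input size.*

**Proof.** (15.1) By Lemma 10, a final state has $t\le4$. By (3.4), $Opt=\lceil Q/2\rceil$ if $Q$ is odd, and $Opt\le Q/2+1$ if $Q$ is even. In the even case, (3.2) and Theorem 13 decide between the two values.

(15.2) If $Q\ge6\rho$, then (15.1) gives $Opt$ in polynomial time. If $Q<6\rho$, then $Opt\le Q$ by (3.4). By (3.3), it then suffices to test all multisets of fewer than $6\rho$ edges on the fewer than $6\rho$ vertices that carry stubs. So $Opt$ can always be computed within the stated time.

To construct a minimum covering, treat the pairs of vertices in turn. For each pair, find by binary search the largest $j$ such that adding $j$ copies of the edge lowers the optimum by $j$, and add these copies to $H$. The rank stays at most $\rho$, and by the maximality of each $j$ the final optimum is 0. □

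The threshold in (15.1) has to grow linearly with $\rho$. For $\rho\ge6$, let $V$ be the union of two hyperedges of size $\rho$ that share six vertices, and let $R=3$ on all nonempty proper subsets. One stub at each shared vertex and two at each other vertex form a minimal extension, so $Q=4\rho-18$. Since $d_H\le2$, every covering is a connected graph on $V$. Hence $Opt\ge2\rho-7=Q/2+2$.
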